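\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sd}{\operatorname{sd}}

\title{Collapse or Forget: The Exact Behavior of Shared\\ Expectile-Quantile Mappers in Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning (RL) agents trained with $L_2$-type losses tend to lose the spread of the return over successive Bellman backups. Implicit expectile-quantile networks (IEQN) counter this with a mapper from quantile fractions to expectile fractions that is shared by all states. We determine what every shared mapper does to a bounded, delayed reward. Two integrals of the mapper decide the outcome: as the delay grows, either the learned distribution collapses, or it converges to a limit that depends on the reward only through its smallest and largest possible values. The alternative holds uniformly over mappers, so training the mapper cannot avoid it. In particular, there are finite problems with nearly Gaussian returns on which every shared mapper misestimates a standard deviation by an arbitrarily large factor.

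We also find the exact speed of collapse for naive expectile learning and for the quantile Huber loss. Relative to the truth, the standard deviation after $n$ backups is of order $\lambda^n n^{-3/(2\alpha)}$, with $\lambda=0.7569\ldots$ and $\alpha=4.5911\ldots$, for every bounded non-constant reward and every Huber threshold. The reason is that collapse is a Fisher--KPP travelling wave. For naive expectile learning on arbitrary Markov decision processes, the same $\lambda$ acts as an additional discount factor on the learned spread.
\end{abstract}

\section{Introduction}

Distributional reinforcement learning estimates the law of the return by applying a Bellman backup to distributions~\citep{c51,book}. Quantile regression gives a sound way of doing so, but practical agents usually replace its $L_1$ loss by a Huber loss~\citep{qrdqn,iqn}. Both this loss and the purely quadratic expectile loss have been observed to shrink the learned distribution towards a point~\citep{erdqn,ieqn}. This is known as \emph{distributional collapse}.

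\citet{ieqn} keep the quadratic loss and add a \emph{mapper}, which tells the agent at which expectile fraction each quantile is found. Their consistency theorem uses the exact mapper of each target distribution. Their agent, IEQN, uses one mapper for all states. They justify this when all returns lie in one location-scale family, such as the Gaussian family, and leave open when sharing fails. A second question lies behind their work: how severe is the collapse that the mapper is meant to repair?

We answer both questions for exact dynamic programming. Our main finding is that \emph{a shared mapper can prevent the collapse of a delayed reward only by discarding the probabilities of its outcomes}.

The paper makes three contributions:
\begin{itemize}
\item We classify all shared mappers by their long-run effect on a bounded reward (Theorem~\ref{thm:class}). We then make the conclusion uniform in the mapper (Theorem~\ref{thm:uniform}), and deduce that the location-scale justification fails under arbitrarily small perturbations (Corollary~\ref{cor:gauss}).
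\item We determine the rate of collapse up to a constant factor for naive expectile learning, for a family of mappers containing it, and for the quantile Huber loss (Theorem~\ref{thm:rate} and Corollary~\ref{cor:huber}). For symmetric rewards we also obtain a universal limit shape.
\item We bound the learned spread on every finite Markov decision process in terms of one-step temporal difference errors, with the best possible geometric factor (Theorem~\ref{thm:mdp}).
\end{itemize}

\section{Background}

\subsection{Distributional reinforcement learning}

Fix a policy $\pi$ in a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Rewards are bounded unless stated otherwise. We write $x_t$ for the state-action pair and $r_t$ for the reward at time $t$, and we identify random variables with their laws. The distributional Bellman operator sends a family $(Z(x))_x$ to the laws
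\[
(\mathcal T^\pi Z)(x)=r_0+\gamma Z(x_1)\quad\text{given }x_0=x,
\]
where $Z(x_1)$ is drawn independently given $x_1$. It is a $\gamma$-contraction for the maximum over $x$ of the distance $W_\infty(X,Y)=\|Q_X-Q_Y\|_\infty$, where $Q_X$ is the quantile function of $X$~\citep{c51}.

\subsection{Quantiles and expectiles}

The \emph{range} of $X$ is the convex hull of its support. For integrable $X$, let $F_X$ be the distribution function, and put
\[
S_X=1-F_X,\qquad C_X(y)=\E(X-y)_+,\qquad P_X(y)=\E(y-X)_+ .
\]
Then $P_X(y)-C_X(y)=y-\E X$ and $P_X(y)+C_X(y)=\E|X-y|$. For $0<\tau<1$, the expectile $E_X(\tau)$ is the unique solution $y$ of
\begin{equation}\label{eq:foc}
\tau\,C_X(y)=(1-\tau)P_X(y),
\end{equation}
the first-order condition of the asymmetric $L_2$ loss~\citep{np}. Thus $E_X(1/2)=\E X$. For bounded $X$, we let $E_X(0)$ and $E_X(1)$ be the endpoints of the range. We use five standard facts.

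\begin{itemize}
\item[(E1)] Expectiles commute with increasing affine maps, and $E_{-X}(\tau)=-E_X(1-\tau)$.
\item[(E2)] If $Q_X\le Q_Y+d$ almost everywhere, then $E_X\le E_Y+d$. Equality at some $\tau\in(0,1)$ forces $Q_X=Q_Y+d$ almost everywhere.
\item[(E3)] If $X$ is not constant, $E_X$ is continuous and strictly increasing, with inverse $t_X=P_X/(P_X+C_X)$.
\item[(E4)] For $1/2<\tau<1$ and $u=u(\tau):=(1-\tau)/(2\tau-1)$,
\[
E_X(\tau)=\max_{0\le s\le1}\ \frac{u\,\E X+\int_{1-s}^1Q_X}{u+s}.
\]
\item[(E5)] If laws $X_k$ on $[0,1]$ converge weakly to $X$ and $\tau_k\to\tau\in(0,1)$, then $E_{X_k}(\tau_k)\to E_X(\tau)$. This also holds for $\tau\in\{0,1\}$ if the point $\tau$ belongs to the support of $X$. In particular, $E_{X_k}\to E_X$ uniformly if $X$ has range $[0,1]$.
\end{itemize}
Facts (E1)--(E3) are read off~\eqref{eq:foc}. For (E4), write~\eqref{eq:foc} as $C_X(y)=u\,(y-\E X)$ and use $C_X(y)=\max_s\int_{1-s}^1(Q_X-y)$. For (E5), equation~\eqref{eq:foc} gives pointwise convergence on $(0,1)$, and monotonicity in $\tau$ gives the rest.

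\subsection{Shared mappers in distributional RL}

A \emph{mapper} is a nondecreasing function $m:(0,1)\to[0,1]$. IEQN fits the expectile function of its target $X$ and generates samples as $E_X(m(U))$, with $U$ uniform on $(0,1)$. With exact regression, it therefore replaces $X$ by
\[
\Phi_mX:=E_X(m(U)),\qquad\text{so that}\quad Q_{\Phi_mX}=E_X\circ m\ \text{ almost everywhere.}
\]
Only the law of $m(U)$ matters, so monotonicity of $m$ is no restriction. The identity mapper gives naive expectile learning, and step functions give agents with finitely many fractions. We write $\Phi$ when $m$ is clear.

By (E2), $\Phi$ does not expand $W_\infty$. Hence $Z=\Phi\mathcal T^\pi Z$ has a unique bounded solution, which we call the \emph{learned distribution}.

Let $G(t)=\Pp(m(U)\le t)$ and $\bar G(t)=\Pp(m(U)>1-t)$. By (E3), whenever $P_X(y)>0$,
\begin{equation}\label{eq:cdf}
F_{\Phi X}(y)=G\Big(\frac{P_X(y)}{\E|X-y|}\Big),\qquad
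S_{\Phi X}(y)=\bar G\Big(\frac{C_X(y)}{\E|X-y|}\Big).
\end{equation}
These formulas hold for constant $X$ too.

The usual test for collapse is the \emph{chain MDP}~\citep{erdqn,ieqn}. State $s_n$ leads to $s_{n-1}$ without reward, and $s_1$ ends the episode with a random reward $R$. The true return at $s_n$ is $\gamma^{n-1}R$. By (E1), the learned distribution there is $\gamma^{n-1}\Phi^nR$. We therefore compare $\Phi^nR$ with $R$.

\section{Related Work}

\subsection{Distributional reinforcement learning}

\citet{erdqn} exhibited the collapse of naive expectile learning, attributed it to the use of statistics as samples, and removed it by solving an imputation problem at each update. \citet{ieqn} replaced that step by a mapper and measured the collapse of Huber-based agents on Atari. \citet{zhang} propose a regularizer against the same degeneration. Quantile temporal difference learning with the $L_1$ loss has an asymptotic and a finite-sample theory~\citep{qtd,cheng}, which does not cover quadratic losses. We know of no earlier classification of shared mappers, and of no earlier derivation of the rate in Theorem~\ref{thm:rate}.

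\subsection{Expectile regression}

\citet{jones} observed that the expectiles of one law are the quantiles of another. His transformation is $\Phi_m$ for the identity mapper, and \citet{koenker} found a fixed point of it with infinite variance. \citet{yaotong} used a common quantile-expectile correspondence in location-scale regression. \citet{bellini} give dual representations of the kind (E4), and show that for a power tail of index $p$ the ratio of extreme expectiles to extreme quantiles tends to $(p-1)^{-1/p}$. Our constant $0.7569\ldots$ is the minimum of this ratio over $p$, although it governs bounded rewards.

\citet{eberl} ask whether the dispersive order between two laws passes to their expectile functions. Lemma~\ref{lem:compare} proves a statement of this kind when the more dispersed law is regular. Its hypothesis is a two-sided form of the excess wealth order~\citep{shaked}.

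\subsection{Travelling waves}

The link between Fisher--KPP equations and branching processes goes back to \citet{mckean}, and the logarithmic delay of their fronts to \citet{bramson}. \citet{weinberger} developed the theory of spreading speeds for discrete-time recursions. We take all branching random walk estimates from \citet{aidekon} and \citet{madaule}. What we add is the identification of the walk, and the comparison arguments needed for asymmetric rewards, whose mean moves at every backup.

\section{Analysis}

\subsection{Every shared mapper collapses or forgets}

Two integrals measure how quickly a mapper approaches the extreme fractions:
\[
J_-(m)=\int_0^1\frac{m(v)}{v^2}\,dv,\qquad J_+(m)=\int_0^1\frac{1-m(1-v)}{v^2}\,dv .
\]

\begin{theorem}\label{thm:class}
Let $m$ be any mapper, and let $R$ have range $[a,b]$ with $-\infty<a<b<\infty$.
\begin{itemize}
\item[(i)] If $J_-=J_+=\infty$, then $\sd(\Phi^nR)\to0$.
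\item[(ii)] If only $J_-$ is finite, then $\Phi^nR$ converges weakly to the constant $a$. If only $J_+$ is finite, it converges weakly to the constant $b$.
\item[(iii)] If both are finite, then $\Phi$ has exactly one fixed point $Y_m$ with range $[0,1]$, and $\Phi^nR\to a+(b-a)Y_m$ in $W_\infty$.
\end{itemize}
\end{theorem}

All remaining proofs are in the appendix. The integrals are Osgood conditions~\citep{osgood}: they decide whether~\eqref{eq:cdf} can sustain a tail that vanishes at a finite endpoint.

Only case (iii) avoids collapse. There the learned mean tends to $a+(b-a)\E Y_m$, a fixed weighted average of the worst and best outcomes, whatever their probabilities.

In IEQN the mapper is trained, so it depends on the MDP, including the length of the chain. The next result shows that this freedom does not help.

\begin{theorem}\label{thm:uniform}
Let $R$ and $R'$ be bounded and non-constant, with the same range, and let $\varepsilon>0$. There is an integer $N$ such that every mapper $m$ satisfies at least one of the following:
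\begin{itemize}
\item[(a)] $\sd(\Phi_m^nR)<\varepsilon$ for some $n\le N$;
\item[(b)] $W_\infty(\Phi_m^nR,\Phi_m^nR')<\varepsilon$ for all $n\ge N$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:gauss}
For all $\varepsilon>0$ and $M>1$, there is a finite MDP with deterministic transitions and bounded rewards that has two properties. Every true return distribution is within total variation distance $\varepsilon$ of a Gaussian. For every shared mapper, the ratio of the learned to the true standard deviation lies outside $[1/M,M]$ at some state.
\end{corollary}

\subsection{The exact rate of collapse}

For $L\ge1$, call a mapper \emph{$L$-tame} if $v/L\le m(v)\le1-(1-v)/L$ for all $v$. An example is
\[
m_L(v)=\frac12+\frac{L\,(v-1/2)}{1+(L-1)|2v-1|},
\]
and $m_1$ is the identity. An $L$-tame mapper has $\bar G(t)\le Lt$. For centered $X$ and $y>0$, equation~\eqref{eq:cdf} then gives $S_{\Phi X}(y)\le LC_X(y)/y$. Integrating against $qy^{q-1}dy$, and treating the lower tail by reflection, yields a Hardy-type inequality:
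\begin{equation}\label{eq:hardy}
\E|\Phi X-\E X|^q\le\frac{L}{q-1}\,\E|X-\E X|^q\qquad(q>1).
\end{equation}
Let $w\in(0,1)$ solve $we^w=1/(eL)$, and set
\begin{equation}\label{eq:const}
\lambda=e^{-w},\qquad \alpha=1+1/w>2,\qquad\text{so that}\quad \lambda^\alpha=\frac{L}{\alpha-1}.
\end{equation}
The factor $(L/(q-1))^{1/q}$ attains its minimum $\lambda$ at $q=\alpha$. For $L=1$, we have $\lambda=0.7569\ldots$ and $\alpha=4.5911\ldots$.

To see why this is the true rate, take $m=m_L$ and let $X$ be symmetric about $0$, with tail $T_X(y)=\Pp(|X|>y)$. For $y>0$ we have $u(t_X(y))=C_X(y)/y$, and for $v>1/2$ we have $u(m_L(v))=u(v)/L$. Therefore
\begin{equation}\label{eq:kpp}
T_{\Phi X}(y)=\frac{LA(y)}{1+LA(y)},\qquad A(y)=\frac{2C_X(y)}{y}=\int_1^\infty T_X(yt)\,dt .
\end{equation}
In the variable $\log y$, this is a convolution followed by a concave saturation, that is, a Fisher--KPP recursion. Collapse is the motion of its front towards $-\infty$.

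For asymmetric laws the two tails interact through the moving mean, and~\eqref{eq:hardy} cannot simply be iterated. We use a comparison that ignores location. Call an integrable $X$ \emph{regular} if it is symmetric about $0$, $S_X$ is continuous and strictly decreasing on $\mathbb R$, and $\log S_X(y)$ is a concave function of $\log y$ on $y>0$. Say that $X$ \emph{dominates} a non-constant integrable $Z$ if, for every $z$ in the interior of the range of $Z$,
\[
C_Z(z)\le C_X(y)\quad\text{and}\quad P_Z(z)\le P_X(y),\qquad\text{where }y=Q_X(F_Z(z)).
\]

\begin{lemma}\label{lem:compare}
If $X$ is regular and dominates $Z$, then $E_X-E_Z$ is nondecreasing on $(0,1)$.
\end{lemma}

\begin{theorem}\label{thm:rate}
Let $m=m_L$ and $a_n=\lambda^nn^{-3/(2\alpha)}$. Let $R$ be non-constant, with $\E|R|^p<\infty$ for some $p>\alpha$. There are constants $0<c\le c'<\infty$, depending on $R$ and $L$, such that
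\[
c\,a_n\le\sd(\Phi^nR)\le c'a_n\qquad\text{for all }n\ge1 .
\]
Moreover, there is a non-constant symmetric law $Z_*$, depending only on $L$, such that if $R$ is symmetric about $0$, then $\Phi^nR/a_n$ converges weakly to $c_RZ_*$ for some $c_R\in(0,\infty)$.
\end{theorem}

Some moment condition is necessary, as the fixed point of \citet{koenker} shows.

Now consider the quantile Huber loss with threshold $\kappa>0$ and uniformly sampled fractions, as in implicit quantile networks~\citep{iqn}. The agent replaces its target $X$ by the law of $y(U)$, where $y=y(\tau)$ is a measurably chosen solution of
\begin{equation}\label{eq:huber}
\tau\,\E\min\{(X-y)_+,\kappa\}=(1-\tau)\,\E\min\{(y-X)_+,\kappa\}.
\end{equation}

\begin{corollary}\label{cor:huber}
On the chain MDP with a bounded non-constant reward, for every $\kappa>0$, the ratio of the Huber agent's standard deviation at $s_n$ to the true one is $\Theta(\lambda^nn^{-3/(2\alpha)})$, with $\lambda$ and $\alpha$ taken at $L=1$. Only the implied constants depend on $R$, $\gamma$ and $\kappa$.
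\end{corollary}

\subsection{General MDPs: A second discount factor}

Let $Z$ be the learned distribution in an arbitrary MDP. Let $V(x)=\E(\mathcal T^\pi Z)(x)$ be the learned $1/2$-expectile, and let $\delta_t=r_t+\gamma V(x_{t+1})-V(x_t)$ be its temporal difference errors. The true return from $x$ differs from $V(x)$ by exactly $\sum_t\gamma^t\delta_t$. The learned distribution discounts these errors more heavily.

\begin{theorem}\label{thm:mdp}
If $m$ is $L$-tame, then for every $x$, with $L^\alpha$ norms taken along the trajectory from $x_0=x$,
\begin{equation}\label{eq:mdp}
\|Z(x)-V(x)\|_\alpha\le\lambda\sum_{t\ge0}(\gamma\lambda)^t\,\|\delta_t\|_\alpha .
\end{equation}
For $m=m_L$, the number $\lambda$ cannot be replaced by a smaller one, even at the cost of a constant factor. If $m$ is the identity and $\xi$ denotes $r_0+\gamma\,\E[Z(x_1)\mid x_1]$ minus its mean given $x_0$, then also
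\begin{equation}\label{eq:centered}
\max_x\sd(Z(x))\le6.7\,\max_{x_0}\|\xi\|_3 .
\end{equation}
\end{theorem}

For naive expectile learning, the weights in~\eqref{eq:mdp} sum to less than $3.12$, however close $\gamma$ is to $1$.

\section{Examples}

\subsection{Chain MDP: Calibrated mappers}

A mapper that is fitted perfectly to one law $Y$ equals $m_Y=t_Y\circ Q_Y$. Its case in Theorem~\ref{thm:class} is easy to read off.

\begin{proposition}\label{prop:calib}
Let $Y$ be integrable, with $F_Y$ continuous on $\mathbb R$ and strictly increasing on the range of $Y$. Then $J_+(m_Y)<\infty$ if and only if $Y$ is bounded above, and $J_-(m_Y)<\infty$ if and only if $Y$ is bounded below.
\end{proposition}

Table~\ref{tab} lists the consequences. They reach action selection as well. Suppose that one action leads, after a long delay, to reward $1$ with probability $0.99$, and another leads, after the same delay, to reward $2$ with probability $0.01$. Both give $0$ otherwise. Up to the common discount, the true values are $0.99$ and $0.02$. With the mapper of the uniform law, the learned values tend to $1/2$ and $1$, so a greedy agent picks the second action.

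\begin{table}[ht]
\centering
\caption{Long-run effect of a shared mapper on a reward with range $[a,b]$.}\label{tab}
\begin{tabular}{lccl}
\toprule
Mapper & $J_-$ & $J_+$ & Behavior of $\Phi^nR$\\
\midrule
Identity & $\infty$ & $\infty$ & standard deviation $\Theta(a_n)$\\
Finitely many fractions in $(0,1)$ & $\infty$ & $\infty$ & collapses\\
Calibrated to a Gaussian law & $\infty$ & $\infty$ & collapses\\
Calibrated to an exponential law & finite & $\infty$ & tends to the worst outcome $a$\\
Calibrated to a uniform law & finite & finite & tends to the uniform law on $[a,b]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A continuing task}

Fresh randomness at every step does not restore the spread. Take one state with independent rewards distributed as $r$. The true standard deviation is $\sd(r)/\sqrt{1-\gamma^2}$, which diverges as $\gamma\to1$. By~\eqref{eq:centered}, naive expectile learning reports at most $6.7\,\|r-\E r\|_3$ for every $\gamma$.

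\section{Conclusion}

A mapper shared across states either collapses a bounded delayed reward or eventually retains only its range, and no choice of mapper escapes this alternative. Without a mapper, collapse proceeds at a universal rate, set by a travelling wave, which the Huber threshold does not change. An exact state-dependent mapper, as in the consistency theorem of \citet{ieqn}, reproduces its target and has neither defect. Our results show that the dependence on the state is essential.

We have assumed exact regression and a mapper that has settled. Sampling noise and function approximation are outside the analysis. The exact rates concern continuously sampled fractions, and the limit shape is proved only for symmetric rewards. The rate for a fixed finite set of fractions and the limit shape for skewed rewards are natural next questions.

\begin{thebibliography}{99}\small
\bibitem[A\"id\'ekon(2013)]{aidekon} E.~A\"id\'ekon. Convergence in law of the minimum of a branching random walk. \emph{Ann. Probab.} 41, 2013. arXiv:1101.1810.
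\bibitem[Bellemare et~al.(2017)]{c51} M.~G. Bellemare, W.~Dabney, R.~Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bellemare et~al.(2023)]{book} M.~G. Bellemare, W.~Dabney, M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.
\bibitem[Bellini et~al.(2014)]{bellini} F.~Bellini, B.~Klar, A.~M\"uller, E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 2014.
\bibitem[Bramson(1983)]{bramson} M.~Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} 44, 1983.
\bibitem[Cheng et~al.(2026)]{cheng} Z.~Cheng, X.~Li, Y.~Peng, Z.~Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.
\bibitem[Dabney et~al.(2018a)]{qrdqn} W.~Dabney, M.~Rowland, M.~G. Bellemare, R.~Munos. Distributional reinforcement learning with quantile regression. \emph{AAAI}, 2018.
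\bibitem[Dabney et~al.(2018b)]{iqn} W.~Dabney, G.~Ostrovski, D.~Silver, R.~Munos. Implicit quantile networks for distributional reinforcement learning. \emph{ICML}, 2018.
\bibitem[Eberl and Klar(2022)]{eberl} A.~Eberl, B.~Klar. Stochastic orders and measures of skewness and dispersion based on expectiles. arXiv:2108.06138, 2022.
\bibitem[Edelstein(1962)]{edelstein} M.~Edelstein. On fixed and periodic points under contractive mappings. \emph{J. London Math. Soc.} 37, 1962.
\bibitem[Jones(1994)]{jones} M.~C. Jones. Expectiles and M-quantiles are quantiles. \emph{Statist. Probab. Lett.} 20, 1994.
\bibitem[Jullien et~al.(2025)]{ieqn} S.~Jullien, R.~Deffayet, P.~Groth, J.-M. Renders, M.~de Rijke. Distributional reinforcement learning with dual expectile-quantile regression. \emph{UAI}, 2025. arXiv:2305.16877.
\bibitem[Koenker(1993)]{koenker} R.~Koenker. When are expectiles percentiles? \emph{Econometric Theory} 9, 1993.
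\bibitem[Madaule(2017)]{madaule} T.~Madaule. Convergence in law for the branching random walk seen from its tip. \emph{J. Theoret. Probab.} 30, 2017. arXiv:1107.2543.
\bibitem[McKean(1975)]{mckean} H.~P. McKean. Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Comm. Pure Appl. Math.} 28, 1975.
\bibitem[Newey and Powell(1987)]{np} W.~K. Newey, J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 1987.
\bibitem[Osgood(1898)]{osgood} W.~F. Osgood. Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. \emph{Monatsh. Math. Phys.} 9, 1898.
\bibitem[Pinelis(2013)]{pinelis} I.~Pinelis. Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities. \emph{High Dimensional Probability VI}, 2013.
\bibitem[Rowland et~al.(2019)]{erdqn} M.~Rowland, R.~Dadashi, S.~Kumar, R.~Munos, M.~G. Bellemare, W.~Dabney. Statistics and samples in distributional reinforcement learning. \emph{ICML}, 2019.
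\bibitem[Rowland et~al.(2024)]{qtd} M.~Rowland et~al. An analysis of quantile temporal-difference learning. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem[Shaked and Shanthikumar(2007)]{shaked} M.~Shaked, J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem[Weinberger(1982)]{weinberger} H.~F. Weinberger. Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.} 13, 1982.
\bibitem[Yao and Tong(1996)]{yaotong} Q.~Yao, H.~Tong. Asymmetric least squares regression estimation: a nonparametric approach. \emph{J. Nonparametr. Stat.} 6, 1996.
\bibitem[Zhang et~al.(2026)]{zhang} Z.~Zhang, M.~Yang, R.~Chen, S.~Xie, H.~Xiong. Quantile geometry regularization for distributional reinforcement learning. arXiv:2605.08182, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

The proofs are arranged as follows:
\begin{itemize}
\item[\ref{app:class}] Proof of Theorem~\ref{thm:class}
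\item[\ref{app:uniform}] Proofs of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:gauss}
\item[\ref{app:compare}] Proof of Lemma~\ref{lem:compare}
\item[\ref{app:rate}] Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:huber}
\item[\ref{app:mdp}] Proof of Theorem~\ref{thm:mdp}
\item[\ref{app:calib}] Proof of Proposition~\ref{prop:calib}
\end{itemize}

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

By (E1) we may take $[a,b]=[0,1]$. For a law $X_0$ on $[0,1]$, write $X_n=\Phi^nX_0$, and let $\Omega$ be the set of weak limit points of $(X_n)$. It is nonempty and compact. Replacing $X$ by $1-X$ and $m(v)$ by $1-m(1-v)$ preserves the dynamics and exchanges $J_-$ with $J_+$. We call this \emph{reflection}.

By Fubini's theorem,
\begin{equation}\label{eq:J}
1+J_-=\int_0^1\frac{dt}{G(t)},\qquad 1+J_+=\int_0^1\frac{dt}{\bar G(t)} .
\end{equation}
If $J_+=\infty$, then $\bar G(0+)=0$, so $m<1$ everywhere. Furthermore,
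\begin{equation}\label{eq:osgood}
\int_0^\varepsilon\frac{dt}{t+\bar G(t)}=\infty\qquad\text{for every }\varepsilon>0 .
\end{equation}
Indeed, otherwise $t/(t+\bar G(t))\le\int_0^t ds/(s+\bar G(s))\to0$ as $t\to0$. Then $1/\bar G(t)\le2/(t+\bar G(t))$ near $0$, and $J_+$ would be finite.

\begin{lemma}\label{lem:persist}
If $J_-<\infty$ and $0$ is in the support of $X_0$, then $0$ is in the support of every element of $\Omega$.
\end{lemma}

\begin{proof}
Let $g$ be the inverse of the continuous, strictly increasing function $s\mapsto\int_0^sdt/G(t)$. Then $g(0)=0$, $g(y)>0$ for $y>0$, and a change of variables gives $g(y)=\int_0^yG(g(z))\,dz$.

Fix $y_0\in(0,1/2)$, and choose $\rho\in(0,y_0)$ with $g(\rho)\le P_{X_0}(y_0)$. We claim that $P_{X_n}(y_0+y)\ge g(y)$ for all $y\in[0,\rho]$ and all $n$. This holds for $n=0$. If it holds for $n$, then~\eqref{eq:cdf} and $\E|X_n-y_0-z|\le1$ give
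\[
P_{X_{n+1}}(y_0+y)\ge\int_0^yF_{X_{n+1}}(y_0+z)\,dz\ge\int_0^yG(g(z))\,dz=g(y).
\]
Thus every $X\in\Omega$ has $P_X(2y_0)\ge g(\rho)>0$, and $y_0$ is arbitrarily small.
\end{proof}

\begin{lemma}\label{lem:edge}
Suppose $J_+=\infty$, and let $b_*$ be the supremum of the supports of the elements of $\Omega$. Then the point mass at $b_*$ belongs to $\Omega$.
\end{lemma}

\begin{proof}
Suppose not. By compactness of $\Omega$, there is $c>0$ with $\E X_n\le b_*-2c$ for all large $n$. The function $f(y)=\limsup_nC_{X_n}(y)$ is positive for $y<b_*$.

For $y\in[b_*-c,b_*)$ and large $n$, we have $P_{X_n}(y)\ge c$ and $C_{X_n}(y)\le2f(y)$. So~\eqref{eq:cdf} gives $\limsup_nS_{X_n}(y)\le\bar G(2f(y)/c)$. For $y>b_*$, we have $S_{X_n}(y)\to0$. Apply the reverse Fatou lemma to $C_{X_n}(y)=\int_y^1S_{X_n}$:
\[
\frac2cf(y)\le k(y):=\frac2c\int_y^{b_*}\bar G\Big(\frac2cf(z)\Big)dz,\qquad y\in[b_*-c,b_*).
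\]
The function $k$ is Lipschitz, nonincreasing, positive before $b_*$ and zero at $b_*$. It satisfies $-k'\le(2/c)\bar G(k)$ almost everywhere. Hence
\[
\int_0^{k(b_*-c)}\frac{dt}{t+\bar G(t)}=\int_{b_*-c}^{b_*}\frac{-k'}{k+\bar G(k)}\le2,
\]
which contradicts~\eqref{eq:osgood}.
\end{proof}

We now take $X_0=R$.

\paragraph{Case (ii).} Suppose $J_-<\infty=J_+$. The two lemmas give $b_*=0$, so $\Omega$ consists of the point mass at $0$. The other statement follows by reflection.

\paragraph{Case (iii).} Let $\mathcal M$ be the set of laws with range $[0,1]$. Here $\inf m=0$ and $\sup m=1$, so $\Phi$ maps $\mathcal M$ into itself. For distinct $X,Y\in\mathcal M$,
\[
W_\infty(\Phi X,\Phi Y)\le\max_{0\le\tau\le1}|E_X(\tau)-E_Y(\tau)|<W_\infty(X,Y).
\]
The last inequality is strict because the difference vanishes at $\tau=0,1$, while equality at an interior point would make $X$ a nontrivial translate of $Y$, by (E2).

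By Lemma~\ref{lem:persist} and its reflection, every orbit in $\mathcal M$ has a subsequence $X_{n_k}$ converging weakly to some $X\in\mathcal M$. By (E5), $X_{n_k+1}\to\Phi X$ in $W_\infty$. The theorem of \citet{edelstein} states that if a self-map of a metric space strictly decreases all nonzero distances, then any orbit with a convergent subsequence converges to the unique fixed point. It gives (iii).

\paragraph{Case (i).} Now $m$ takes values in $(0,1)$, so $\Phi$ is weakly continuous by (E5), and $\Phi(\Omega)=\Omega$. We show that every element of $\Omega$ is a fixed point. This suffices: Lemma~\ref{lem:edge}, applied to a constant orbit, shows that every fixed point on $[0,1]$ is a point mass.

Define
\[
H(\tau)=\max_{X\in\Omega}|E_{\Phi X}(\tau)-E_X(\tau)|,\qquad d=\sup_{0<\tau<1}H(\tau)\le1 .
\]
The function $H$ is continuous on $(0,1)$ by (E5). For $X\in\Omega$, choose $X^-\in\Omega$ with $\Phi X^-=X$. Almost everywhere,
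\begin{equation}\label{eq:Delta}
\Delta_X:=Q_{\Phi X}-Q_X=(E_{\Phi X^-}-E_{X^-})\circ m,\qquad\text{so}\quad|\Delta_X|\le H\circ m\le d .
\end{equation}
It remains to prove $d=0$. Suppose $d>0$.

\emph{Step 1: the supremum is not attained.} Suppose $E_{\Phi X}(\tau)-E_X(\tau)=\sigma d$ for some $X\in\Omega$, $\tau\in(0,1)$ and $\sigma\in\{-1,1\}$. By (E2), $\Delta_X=\sigma d$ almost everywhere. By~\eqref{eq:Delta}, $X^-$ then satisfies the same equality at a fraction $m(v)\in(0,1)$. So $\Delta_{X^-}=\sigma d$, that is, $X^-=X-\sigma d$. Repeating the argument puts $X-j\sigma d$ in $\Omega$ for every $j$, which is impossible.

Thus $H<d$ on $(0,1)$. By reflection, we may assume $\limsup_{\tau\to1}H(\tau)=d$.

\emph{Step 2: the supremum is not approached at the boundary.} For $\tau\in(1/2,1)$ and $u=u(\tau)$, (E4) and~\eqref{eq:Delta} give
\begin{equation}\label{eq:Hsub}
H(\tau)\le\max_{0\le s\le1}\frac{uH(1/2)+\int_{1-s}^1H\circ m}{u+s}.
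\end{equation}
Put $\tau_0=\min\{m(1/2),1/2\}>0$. By Step~1, there is $c>0$ such that $H\le d-c$ on $[\tau_0,1/2]$ and $\int_{1/2}^1(d-H\circ m)\ge c$. For $s\ge1/2$, the quotient in~\eqref{eq:Hsub} is then at most $d-c(u+1)/(u+s)\le d-c$.

Introduce the penalty
\[
\psi(\tau)=\int_{1-\tau}^1\frac{dt}{t+\bar G(t)} .
\]
It is continuous and nonnegative on $[0,1)$, and tends to infinity at $1$ by~\eqref{eq:osgood}. For $\tau>1/2$, Fubini's theorem gives
\begin{equation}\label{eq:psi}
\int_0^1\big(\psi(m(v))-\psi(\tau)\big)_+dv=\int_0^{1-\tau}\frac{\bar G(t)}{t+\bar G(t)}\,dt\le1-\tau\le u(\tau).
\end{equation}
For small $\varepsilon>0$, the function $H-\varepsilon\psi$ attains its maximum over $[\tau_0,1)$ at some $\tau$, and this maximum exceeds $d-c+\varepsilon$. In particular $H(\tau)>d-c+\varepsilon$. So $\tau>1/2$, and the maximum in~\eqref{eq:Hsub} is attained at some $s<1/2$.

For $v>1/2$ we have $m(v)\ge\tau_0$, and hence $H(m(v))\le H(\tau)+\varepsilon(\psi(m(v))-\psi(\tau))$. Insert this into~\eqref{eq:Hsub} and use~\eqref{eq:psi}:
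\[
(u+s)H(\tau)\le uH(1/2)+sH(\tau)+\varepsilon u .
\]
Thus $H(\tau)\le H(1/2)+\varepsilon\le d-c+\varepsilon$, a contradiction. \qed

\section{Proofs of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:gauss}}\label{app:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Rescale the common range to $[0,1]$. Suppose that, for each $k$, some mapper $m^{(k)}$ violates both (a) and (b) with $N=k$. By Helly's selection theorem, along a subsequence $m^{(k)}$ converges pointwise to a mapper $m$.

For each fixed $n$, we have $\Phi_{m^{(k)}}^nR\to\Phi_m^nR$ weakly, and likewise for $R'$. This follows by induction on $n$, since (E5) gives convergence of the quantile functions almost everywhere. The endpoint cases of (E5) apply: if $m(v)=1$ for some $v$, then $m=1$ on $[v,1)$, so $1$ is in the support of every $\Phi_m^nR$. The same holds for the endpoint $0$.

If $m$ is in case (i) or (ii) of Theorem~\ref{thm:class}, then $\sd(\Phi_m^nR)<\varepsilon$ for some $n$. So $m^{(k)}$ satisfies (a) for large $k$.

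If $m$ is in case (iii), choose $n$ with $W_\infty(\Phi_m^nR,\Phi_m^nR')<\varepsilon$. By (E2), the expectile functions of these two laws are at uniform distance less than $\varepsilon$. Both laws have range $[0,1]$, so by (E5) the same bound holds with $m^{(k)}$ in place of $m$ for large $k$. Hence $W_\infty(\Phi_{m^{(k)}}^{n+1}R,\Phi_{m^{(k)}}^{n+1}R')<\varepsilon$. Further backups do not increase this distance, so $m^{(k)}$ satisfies (b) for large $k$. Both cases are contradictions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $R_k$ be a standard Gaussian conditioned on $[-k,k]$. Choose $k$ so that, for all $k'\ge k$, the law $R_{k'}$ is within total variation distance $\varepsilon$ of the standard Gaussian and has standard deviation in $[1/2,1]$. Put $K=5M^2$. The laws $R_k$ and $R_{Kk}/K$ have the same range. Let $N$ be given for them by Theorem~\ref{thm:uniform} with tolerance $1/(4M)$. The MDP consists of two chains of length $N$, with terminal rewards $R_k$ and $R_{Kk}$.

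Suppose the ratio is at least $1/M$ throughout the first chain. Then $\sd(\Phi^nR_k)\ge1/(2M)$ for all $n\le N$, so (b) holds. Since $\sd$ is $1$-Lipschitz for $W_\infty$,
\[
\sd(\Phi^NR_{Kk})\ge K\Big(\frac1{2M}-\frac1{4M}\Big)>M\ge M\sd(R_{Kk}).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

For $y>0$ put $h(y)=yS_X(y)/C_X(y)$. By regularity, $S_X(yt)/S_X(y)$ is nonincreasing in $y$ for each $t\ge1$. Since $1/h(y)=\int_1^\infty S_X(yt)/S_X(y)\,dt$, the function $h$ is nondecreasing.

As a function of $\log(\tau/(1-\tau))$, the expectile $E_Z(\tau)$ is the inverse of $\log(P_Z/C_Z)$. The latter function has the positive right derivative $F_Z/P_Z+S_Z/C_Z$ in the interior of the range. The same holds for $X$. A continuous function whose right derivative is everywhere nonnegative is nondecreasing. It therefore suffices to fix $\tau$, put $z=E_Z(\tau)$ and $x=E_X(\tau)$, and prove
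\begin{equation}\label{eq:slope}
I_Z:=\frac{F_Z(z)}{P_Z(z)}+\frac{S_Z(z)}{C_Z(z)}\ \ge\ \frac{F_X(x)}{P_X(x)}+\frac{S_X(x)}{C_X(x)}=:I_X .
\end{equation}
Let $y=Q_X(F_Z(z))$, so that $F_Z(z)=F_X(y)$. Let $o=\tau/(1-\tau)$, so that $P_Z(z)/C_Z(z)=P_X(x)/C_X(x)=o$. Since $X$ is symmetric, these relations, the two domination inequalities and~\eqref{eq:slope} are unchanged when we exchange $F_Z(z)$ with $S_Z(z)$ and $P_Z(z)$ with $C_Z(z)$, and replace $(x,y,o)$ by $(-x,-y,1/o)$. So we may assume $o\ge1$, that is, $x\ge0$.

If $y\le x$, then $P_Z(z)\le P_X(y)\le P_X(x)$, and
\[
I_Z=\frac{1+(o-1)S_X(y)}{P_Z(z)}\ge\frac{1+(o-1)S_X(x)}{P_X(x)}=I_X .
\]
If $y>x$, use $C_Z(z)\le C_X(y)$ and $P_X(x)-C_X(x)=x$ to obtain
\[
P_X(x)\,I_Z=\frac{C_X(x)+xS_X(y)}{C_Z(z)}\ge\frac{C_X(x)}{C_X(y)}+\frac xy\,h(y).
\]
For $x=0$, this is at least $1=P_X(0)I_X$. For $x>0$, put $t=y/x$. Then
\[
\frac{C_X(x)}{C_X(y)}=\exp\int_x^y\frac{h(r)}r\,dr\ge1+h(x)\log t,\qquad \frac{h(y)}t\ge h(x)(1-\log t).
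\]
The sum is at least $1+h(x)=P_X(x)I_X$, which proves~\eqref{eq:slope}. \qed

\section{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:huber}}\label{app:rate}

Throughout, $m=m_L$. Fix $q\in(\alpha,p)$ and put $\beta=q/\alpha>1$. By~\eqref{eq:hardy}, $\Phi$ preserves finiteness of moments of order greater than one.

\subsection{A branching random walk}

Start with one particle at $0$. Each particle independently draws a standard exponential variable $\Gamma$. It then has one child for each point $t$ of a Poisson process of rate $L\Gamma$ on $(1,\infty)$, displaced from the parent by $\alpha\log(\lambda t)$. Write $B(z)$ for the position of a particle $z$ and $|z|$ for its generation. The process survives almost surely.

Let $X$ be symmetric about $0$ with $\E|X|^q<\infty$, and attach independent copies $X_z$ of $X$ to the particles. With $A$ as in~\eqref{eq:kpp},
\[
\Pp\Big(\sup_{|z|=1}\lambda e^{-B(z)/\alpha}|X_z|\le y\Big)=\E e^{-L\Gamma A(y)}=\frac1{1+LA(y)}=\Pp(|\Phi X|\le y).
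\]
By the branching property and induction,
\begin{equation}\label{eq:brw}
|\Phi^nX|\overset{d}{=}\lambda^n\sup_{|z|=n}e^{-B(z)/\alpha}|X_z| .
\end{equation}

We use the following published results: \citet[Theorem~1.1]{aidekon} for (B1), and \citet[Proposition~2.1 and Theorem~1.1]{madaule} for (B2) and (B3). Both papers allow infinitely many children. Consider a supercritical, non-lattice branching random walk that survives almost surely. With sums over the first generation, put $Y=\sum e^{-B}$ and $\tilde Y=\sum B_+e^{-B}$. Assume
\[
\E Y=1,\quad\E\sum Be^{-B}=0,\quad\E\sum B^2e^{-B}<\infty,\quad\E[Y\log_+^2Y]+\E[\tilde Y\log_+\tilde Y]<\infty .
\]
Write $\tilde B(z)=B(z)-\frac32\log|z|$. Then:
\begin{itemize}
\item[(B1)] $\min_{|z|=n}\tilde B(z)$ converges in law to a finite random variable.
\item[(B2)] The sums $\Sigma_n=\sum_{|z|=n}e^{-\beta\tilde B(z)}$ satisfy $\Pp(\Sigma_n\ge e^{\beta y})\le c_1(1+y)e^{-y}$ for all $n>1$ and $y\ge1$, with $c_1$ independent of $n$ and $y$.
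\item[(B3)] The sums $D_n=\sum_{|z|=n}B(z)e^{-B(z)}$ converge almost surely to some $D\in(0,\infty)$. The point process $\{\tilde B(z)+\log D:|z|=n\}$ converges in law for the vague topology, jointly with $D_n$, to a process independent of $D$. The limit is a Poisson process of intensity $c_0e^ydy$, with $c_0>0$, in which each atom is replaced by an independent copy of a fixed point process, translated to that atom.
\end{itemize}

Our walk satisfies the assumptions. It is non-lattice, and $\E Y=L\lambda^{-\alpha}/(\alpha-1)=1$ by~\eqref{eq:const}. Under the probability density $L(\lambda t)^{-\alpha}$ on $(1,\infty)$, the variable $\log t$ is exponential with mean $1/(\alpha-1)=w=-\log\lambda$. This gives the second and third conditions. Finally, $\Gamma$ has a finite second moment, and the summands of $Y$ and $\tilde Y$ are integrable and square integrable functions of $t$. So $Y$ and $\tilde Y$ have finite second moments.

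\subsection{Symmetric laws}

Let $X$ be as above and non-constant. By~\eqref{eq:brw}, $|\Phi^nX|/a_n$ has the law of $\sup_{|z|=n}e^{-\tilde B(z)/\alpha}|X_z|$. Keeping only a leftmost particle and using (B1) shows that
\begin{equation}\label{eq:symlow}
\inf_{n\ge1}\Pp(|\Phi^nX|\ge c\,a_n)>0\qquad\text{for some }c>0 .
\end{equation}
In the other direction, bound the supremum by the $\ell^q$ norm, and apply Jensen's inequality conditionally on the walk:
\begin{equation}\label{eq:symup}
a_n^{-2}\,\E|\Phi^nX|^2\le\E\Big(\sum_{|z|=n}e^{-\beta\tilde B(z)}|X_z|^q\Big)^{2/q}\le\|X\|_q^2\ \E\Sigma_n^{2/q}.
\end{equation}
By (B2), $\Pp(\Sigma_n^{2/q}\ge e^{2y/\alpha})\le c_1(1+y)e^{-y}$. Since $\alpha>2$, the right side of~\eqref{eq:symup} is bounded in $n$.

\subsection{The upper bound for general laws}

Let $X$ be symmetric with $S_X(y)=\frac12(1+y)^{-p}$ for $y\ge0$. It is regular and has a finite $q$-th moment. We first show that a multiple of $X$ dominates $R$.

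Let $v=F_R(z)\in(0,1)$ and $\rho=\min\{v,1-v\}^{-1/p}$. Markov's inequality gives $|z|\le\rho\|R\|_p$. H\"older's inequality then gives
\[
C_R(z)\le2\|R\|_p\,(1-v)\rho,\qquad P_R(z)\le2\|R\|_p\,v\rho .
\]
For $y=Q_X(v)$ we have $1+|y|=2^{-1/p}\rho$. If $y\ge0$, then $C_X(y)=(1-v)(1+y)/(p-1)$. If $y<0$, then $C_X(y)\ge\max\{|y|,C_X(0)\}$. So $C_X(y)\ge c_p(1-v)\rho$ for a constant $c_p>0$, and by symmetry $P_X(y)\ge c_pv\rho$. Hence $X_0=(2\|R\|_p/c_p)X$ is regular and dominates $R$.

Next, every $X_n=\Phi^nX_0$ is regular. Indeed, suppose $X_n$ is regular, and form $A$ and $h$ from it as in~\eqref{eq:kpp} and Appendix~\ref{app:compare}. The function $A$ decreases continuously and strictly from $\infty$ to $0$, and $d\log A/d\log y=-1-h(y)$ is nonincreasing. Also, $\log(LA/(1+LA))$ is a concave increasing function of $\log A$. So $X_{n+1}$ is regular by~\eqref{eq:kpp}.

Let $R_n=\Phi^nR$, and suppose $X_n$ dominates $R_n$. By Lemma~\ref{lem:compare}, the difference $Q_{X_{n+1}}-Q_{R_{n+1}}=(E_{X_n}-E_{R_n})\circ m$ is nondecreasing. Both quantile functions are continuous and strictly increasing. For any such quantile function $Q$,
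\[
C(Q(v))=\int_v^1(Q-Q(v)),\qquad P(Q(v))=\int_0^v(Q(v)-Q),
\]
and the variance is $\frac12\iint(Q(v)-Q(v'))^2\,dv\,dv'$. It follows that $X_{n+1}$ dominates $R_{n+1}$ and has at least its variance. By induction and~\eqref{eq:symup}, $\sd(R_n)\le\sd(X_n)\le c'a_n$.

\subsection{The lower bound for general laws}

For a law $Z$, let $Z^\circ$ be the symmetric law with quantile function $Q_Z+Q_{-Z}$. It is non-constant when $Z$ is, and $\|Z^\circ\|_2\le2\sd(Z)$. By (E4) and (E1), for $\tau\in(1/2,1)$,
\[
E_{Z^\circ}(\tau)\le E_Z(\tau)+E_{-Z}(\tau)=E_Z(\tau)-E_Z(1-\tau).
\]
Since $m(1-v)=1-m(v)$, this says that $|\Phi(Z^\circ)|$ is stochastically smaller than $|(\Phi Z)^\circ|$. The recursion~\eqref{eq:kpp} is monotone in $T_X$. By induction, $|\Phi^n(R^\circ)|$ is therefore stochastically smaller than $|(\Phi^nR)^\circ|$. With~\eqref{eq:symlow}, we obtain
\[
\sd(\Phi^nR)\ge\tfrac12\|\Phi^n(R^\circ)\|_2\ge c\,a_n
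\]
for some $c>0$.

\subsection{The limit shape}

Let $R$ be symmetric about $0$ and put $X=\Phi R$. Since $a_{n+1}/a_n\to\lambda$, it suffices to treat $X$. By~\eqref{eq:kpp}, the function $\varphi(s)=-\log\Pp(|X|\le e^{s/\alpha})$ is finite and continuous. By Markov's inequality, it is $O(e^{-ps/\alpha})$ as $s\to\infty$. Equation~\eqref{eq:brw} gives, for $y>0$,
\begin{equation}\label{eq:laplace}
\Pp(|\Phi^nX|\le a_ny)=\E\exp\Big(-\sum_{|z|=n}\varphi\big(\tilde B(z)+\alpha\log y\big)\Big).
\end{equation}
Choose nonnegative, continuous, compactly supported functions $\varphi_j\uparrow\varphi$ with $\varphi_j=\varphi$ on $[-j,j]$. Replace $\varphi$ by $\varphi_j$ in~\eqref{eq:laplace}. By (B3) and the exponential formula for Poisson processes, the expectation tends to $\E\exp(-K_jDy^{-\alpha})$. Here $K_j$ does not depend on $y$, because translating the intensity $c_0e^sds$ only multiplies it by a constant. The numbers $K_j$ increase to some $K\in[0,\infty]$.

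The terms altered on the left of $-j$ are absent with probability tending to one as $j\to\infty$, uniformly in $n$, by (B1). The terms altered on the right of $j$ sum to at most a constant, depending on $y$, times $e^{-(p-q)j/\alpha}\Sigma_n$. This tends to zero in probability, uniformly in $n$, by (B2). Hence~\eqref{eq:laplace} tends to $\E\exp(-KDy^{-\alpha})$.

By~\eqref{eq:symlow} we have $K>0$, and by~\eqref{eq:symup} we have $K<\infty$. So $\Phi^nX/a_n$ converges weakly to $K^{1/\alpha}Z_*$, where $Z_*$ is the symmetric law with
\[
\Pp(|Z_*|\le y)=\E\exp(-Dy^{-\alpha}).
\]
This completes the proof of Theorem~\ref{thm:rate}. \qed

\subsection{The Huber loss}

\begin{proof}[Proof of Corollary~\ref{cor:huber}]
Every solution $y$ of~\eqref{eq:huber} lies in the range of $X$. A point $y$ solves~\eqref{eq:huber} for two different fractions only if both expectations vanish, that is, only if $X=y$ almost surely. So the Huber agent's law $Z_n$ at $s_n$ is non-constant, and its range is at most $\gamma^{n-1}$ times as long as that of $R$.

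From some $n_0$ on, this length is at most $\kappa$, and~\eqref{eq:huber} coincides with~\eqref{eq:foc} on the range. Thus $Z_{n_0+n}=\gamma^n\Phi_{m_1}^nZ_{n_0}$ for all $n\ge0$. Apply Theorem~\ref{thm:rate} to $Z_{n_0}$ and divide by the true standard deviation $\gamma^{n_0+n-1}\sd(R)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mdp}}\label{app:mdp}

Put $N(x)=\|Z(x)-V(x)\|_\alpha$. The target $(\mathcal T^\pi Z)(x)$ has mean $V(x)$ and deviates from it by $\delta_0+\gamma(Z(x_1)-V(x_1))$. By~\eqref{eq:hardy} with $q=\alpha$,
\[
N(x)^\alpha\le\lambda^\alpha\,\E\big[\,|\delta_0+\gamma(Z(x_1)-V(x_1))|^\alpha\ \big|\ x_0=x\big].
\]
Average this over the law of $x_t$ and apply Minkowski's inequality:
\[
\|N(x_t)\|_\alpha\le\lambda\|\delta_t\|_\alpha+\gamma\lambda\|N(x_{t+1})\|_\alpha .
\]
Since $N$ is bounded, iterating gives~\eqref{eq:mdp}.

For optimality, take $m=m_L$ and the chain with $R=\pm1$ equally likely. By symmetry $V=0$, so from $s_n$ the only nonzero error is $\delta_{n-1}=R$. A bound of the form~\eqref{eq:mdp} with a smaller number $\lambda'$ would give $\sd(\Phi^nR)=O((\lambda')^n)$. This contradicts Theorem~\ref{thm:rate}.

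For~\eqref{eq:centered}, we use the re-centering inequality $\E|X-\E X|^3\le C_3\,\E|X-y|^3$, valid for every $X$ with a finite third moment and every real $y$, with $C_3=(17+7\sqrt7)/27$~\citep{pinelis}. Combined with~\eqref{eq:hardy} for $L=1$ and $q=3$, it gives
\[
\|\Phi X-\E\Phi X\|_3\le(C_3/2)^{1/3}\|X-\E X\|_3\le0.87\,\|X-\E X\|_3 .
\]
Let $N_3=\max_x\|Z(x)-\E Z(x)\|_3$. The centered target equals $\xi+\gamma(Z(x_1)-\E[Z(x_1)\mid x_1])$. Hence $N_3\le0.87\,(\max_{x_0}\|\xi\|_3+N_3)$. Since $\sd(Z(x))\le N_3$ and $0.87/0.13<6.7$, the claim follows. \qed

\section{Proof of Proposition~\ref{prop:calib}}\label{app:calib}

Let $\mu=\E Y$, and let $b\le\infty$ be the upper end of the range of $Y$. For the mapper $m_Y$ and $y\in(\mu,b)$,
\[
\bar G(1-t_Y(y))=S_Y(y),\qquad t_Y'(y)=\frac{C_Y(y)+(y-\mu)S_Y(y)}{(\E|Y-y|)^2}.
\]
Also $\bar G(1/2)=S_Y(\mu)>0$. Substituting $t=1-t_Y(y)$ in~\eqref{eq:J} shows that $J_+$ is finite if and only if
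\[
\int_\mu^b\frac{C_Y(y)/S_Y(y)+y-\mu}{(\E|Y-y|)^2}\,dy<\infty .
\]
If $b<\infty$, then $C_Y(y)/S_Y(y)\le b-y$ and the denominator is bounded away from zero, so the integral is finite. If $b=\infty$, then $\E|Y-y|\sim y$, so the integrand is at least $1/(2y)$ for large $y$ and the integral diverges. The statement about $J_-$ follows by reflection. \qed

\end{document}
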